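# Kronecker structures of the Fiedler pencils of a multivariable state-space system

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fiedler pencils of a matrix polynomial all have the same elementary divisors, and their minimal indices differ only by uniform shifts. Behera and Bist extended these pencils to the system matrix $\mathcal S(\lambda)$ of a multivariable state-space system, which has square diagonal blocks of degrees $d_A,d_D\ge1$ and constant off-diagonal blocks. We show that for $d_A\neq d_D$ the Fiedler pencils of one system matrix can have different infinite elementary divisors, and we ask which structures can occur together. The degrees are prescribed, while the block sizes and the finite eigenvalues are left free. For regular $\mathcal S(\lambda)$ we give necessary and sufficient conditions on the infinite elementary divisors of the whole family. For singular $\mathcal S(\lambda)$ we characterize the infinite elementary divisors and the minimal indices jointly, up to one uniform shift of all right minimal indices and one of all left minimal indices. In the regular case it follows that the largest index is attained by a companion form, and we bound sharply how much another Fiedler pencil can lower it.

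**Key words.** Rosenbrock system matrix, Fiedler pencil, infinite elementary divisors, minimal indices, index, inverse problem.

## 1. Introduction

Let $\mathbb C[\lambda]$ and $\mathbb C(\lambda)$ be the complex polynomials and rational functions in $\lambda$. A pencil $L(\lambda)$ is a *linearization* of a matrix polynomial $P(\lambda)$ if it is unimodularly equivalent to $I\oplus P(\lambda)$. This determines the finite elementary divisors of $L(\lambda)$. It does not determine the rest of the Kronecker structure, namely the infinite elementary divisors and the minimal indices. For the Fiedler pencils of $P(\lambda)$ [3] the rest is known: each has the infinite elementary divisors of $P(\lambda)$, and its right and left minimal indices are uniform shifts of those of $P(\lambda)$ [8]. In particular, the Fiedler pencils of a regular matrix polynomial are all strictly equivalent.

Now consider the multivariable state-space system

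$$A\Big(\frac d{dt}\Big)x(t)=Bu(t),\qquad y(t)=Cx(t)+D\Big(\frac d{dt}\Big)u(t)$$

and its Rosenbrock system matrix

$$\mathcal S(\lambda)=\left[\begin{array}{c|c}A(\lambda)&-B\\ \hline C&D(\lambda)\end{array}\right].\tag{1.1}$$

Here $A(\lambda)=\sum\lambda^jA_j$ is $n\times n$ of degree $d_A\ge1$, $D(\lambda)=\sum\lambda^jD_j$ is $m\times m$ of degree $d_D\ge1$, and $B,C$ are constant. Behera and Bist [4] constructed Fiedler pencils $\mathbb L_\sigma(\lambda)$ of (1.1), of size $nd_A+md_D$, and showed that they are linearizations. Rectangular systems are treated in [5].

The construction goes back to Alam and Behera [1], where one diagonal block is a pencil with nonsingular leading coefficient. For that case the structure at infinity and the minimal indices are studied in [2, 7]. Pérez and Quintana [16] allow four polynomial blocks and recover these data under minimality conditions at infinity. For the pencils considered here, minimality at infinity means that $A_{d_A}$ is nonsingular. When either leading coefficient is nonsingular, the choice of $\sigma$ again produces only uniform shifts (Remark 3.5).

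The situation changes when $d_A\ne d_D$ and both leading coefficients are singular. In Example 3.1 both companion forms have index $3$, while another Fiedler pencil has index $2$. It is known that the index of a higher order differential-algebraic equation can depend on its first order formulation [13]. We ask for the exact form of this dependence within the Fiedler family.

*Which infinite elementary divisors and minimal indices can the Fiedler pencils of a single system matrix have simultaneously?*

In this paper we answer the question for given $d_A\neq d_D$, without prescribing $n$, $m$ or the finite eigenvalues. The pencils fall into levels $k=0,\dots,|d_A-d_D|$. For regular $\mathcal S(\lambda)$, the ordered degrees of the infinite elementary divisors obey the following rules and no others (Theorem 4.7):

- their number, their sum and their truncations at $\min\{d_A,d_D\}$ do not depend on $k$;
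- each degree changes by at most one between neighbouring levels;
- for each $j$, the sum of the $j$ smallest degrees is concave in $k$.

From this we obtain all possible index functions (Corollary 4.8). For singular $\mathcal S(\lambda)$ we find necessary conditions that tie these degrees to the minimal indices. They are sufficient once large enough constants are added to the minimal indices (Theorem 4.6). Some such constant can be needed, and we do not determine the least one.

The inverse problem for a single eigenstructure is solved in [9], whereas here one matrix has to produce $|d_A-d_D|+1$ structures at once. Several ideas come from earlier work. The reduction in Section 3 is the Horner shift reduction of [4, 8], carried out with shifted degrees as in [6]. The concavity in the third rule is elementary and is an instance of the convexity of vector-valued distances in affine buildings [15]. Our use of optimal minors is in the spirit of [14]. The main work is the converse. Its level-by-level construction is modelled on the unfolding of Hecke paths by Kapovich and Millson [12], and condition (A2) below is a chain condition of their type. They unfold one geodesic, while we have to control the rows, the columns and both null spaces together.

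Section 2 collects the standard facts that we use. Section 3 computes the Kronecker structure of $\mathbb L_\sigma(\lambda)$ and derives the necessary conditions. Section 4 proves the converse and the results on the index.

**Notation.** We put $\mu=1/\lambda$ and $t_+=\max\{t,0\}$. For an integer vector $a$, the sum of its entries is $|a|$ and the sum of its first $j$ entries is $|a|_j$. We write $\lambda^a=\operatorname{diag}(\lambda^{a_1},\lambda^{a_2},\dots)$ and $\mu^a=\lambda^{-a}$. The vector $a+t$ has entries $a_j+t$. Rank means rank over $\mathbb C(\lambda)$. Empty vectors and blocks are allowed.

## 2. Basic Concepts

**Definition 2.1** ([8]). A bijection $\sigma:\{0,\dots,d-1\}\to\{1,\dots,d\}$ has a *consecution* at $j$ if $\sigma(j)<\sigma(j+1)$, and an *inversion* at $j$ otherwise.

**Definition 2.2.** The *degree* of a rational function $p/q$ is $\deg p-\deg q$, and its *order* is the negative of its degree. The degree of a rational matrix is the largest degree of its entries. The matrix is *proper* if its degree is at most $0$. It is *biproper* if, in addition, its value at $\infty$ is nonsingular.

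**Theorem 2.3** (Smith–McMillan form at infinity, [17]). *A rational matrix $M$ of rank $\rho$ can be written as $U(\mu^{\omega}\oplus0)V$, with $U,V$ biproper and a unique nondecreasing vector $\omega=\omega(M)\in\mathbb Z^\rho$. The number $|\omega(M)|_j$ is the least order of a $j\times j$ minor of $M$.*

We call a minor of this least order *optimal*. For a pencil $L$, the positive entries of $\omega(\mu L)$ are the degrees of its infinite elementary divisors. The *index* of a regular pencil is the largest of these degrees, or $0$ if there is none.

**Theorem 2.4** (Column reduction, [10, 11]). *Let $X$ be a rational matrix with $s$ linearly independent columns. There are a unimodular $W$ and a nondecreasing vector $\kappa=\kappa(X)\in\mathbb Z^s$ such that*

$$\deg XWv=\max_j(\kappa_j+\deg v_j)\qquad\text{for all }v\in\mathbb C(\lambda)^s.$$

*The largest degree of an $s\times s$ minor of $X$ is $|\kappa|$.*

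The rational case follows from the polynomial case by clearing denominators. The theorem gives

$$\dim_{\mathbb C}\{v\in\mathbb C[\lambda]^s:\deg Xv\le h\}=\sum_j(h+1-\kappa_j)_+.\tag{2.1}$$

Moreover, $\kappa_j$ is the least $h$ for which this space contains $j$ vectors that are independent over $\mathbb C(\lambda)$. Thus $\kappa(X)$ depends only on the function $v\mapsto\deg Xv$. It is unchanged by biproper factors on the left and unimodular factors on the right. For a matrix $Y$ whose rows form a basis we write $\kappa(Y)$ for $\kappa(Y^T)$.

**Definition 2.5.** A *right kernel basis* of a polynomial matrix $M$ is a matrix $X$ whose columns form a basis of the $\mathbb C[\lambda]$-module of polynomial solutions of $Mw=0$. A *left kernel basis* $Y$ is defined in the same way by rows.

For such bases, $\kappa(X)$ and $\kappa(Y)$ are the right and left minimal indices of $M$.

## 3. Kronecker structure of Fiedler pencils of Rosenbrock system matrix

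In this section no regularity is assumed for $A$, $D$ or $\mathcal S$. Interchanging the two block rows and the two block columns of (1.1) gives a matrix of the same form, and only permutes the rows and columns of its Fiedler pencils. The system matrices constructed in Section 4 have both $A$ and $D$ regular. So we may assume throughout that

$$d:=d_A\ \ge\ r:=d_D\ \ge1,\qquad\delta:=d-r.$$

**Definition 3.1** ([4]). For $1\le i\le d-1$ let

$$M_i=I_{(d-i-1)n}\oplus\begin{bmatrix}-A_i&I_n\\I_n&0\end{bmatrix}\oplus I_{(i-1)n}.$$

Define $N_i$ from $D(\lambda)$ in the same way for $1\le i\le r-1$, and let $N_i=I_{rm}$ for $r\le i\le d-1$. Put $\mathbb M_i=M_i\oplus N_i$ for $1\le i\le d-1$, and

$$\mathbb M_0=\left[\begin{array}{c|c}I_{(d-1)n}\oplus(-A_0)&e_de_r^T\otimes B\\ \hline-e_re_d^T\otimes C&I_{(r-1)m}\oplus(-D_0)\end{array}\right],\qquad\mathbb M_d=A_d\oplus I_{(d-1)n}\oplus D_r\oplus I_{(r-1)m},$$

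where $e_d\in\mathbb C^d$ and $e_r\in\mathbb C^r$ are the last unit vectors. The *Fiedler pencil* associated with a bijection $\sigma$ is

$$\mathbb L_\sigma(\lambda)=\lambda\mathbb M_d-\mathbb M_{\sigma^{-1}(1)}\cdots\mathbb M_{\sigma^{-1}(d)}.$$

We call the number of inversions of $\sigma$ at $r-1,\dots,d-2$ the *level* of $\mathbb L_\sigma$. Every level $0,\dots,\delta$ occurs. The first companion form $\lambda\mathbb M_d-\mathbb M_{d-1}\cdots\mathbb M_0$ has level $\delta$, and the second companion form $\lambda\mathbb M_d-\mathbb M_0\cdots\mathbb M_{d-1}$ has level $0$.

Whenever coordinates are split into two blocks, we write $\Lambda=\lambda I\oplus I$ with the corresponding sizes.

**Definition 3.2** (Profile). Let $X$ and $Y$ be right and left kernel bases of $\mathcal S$. For $0\le k\le\delta$ define the proper matrix

$$G_k=\mu^r\Lambda^{k-\delta}\mathcal S\Lambda^{-k}=\left[\begin{array}{c|c}\mu^dA&-\mu^{d-k}B\\ \hline\mu^{r+k}C&\mu^rD\end{array}\right]$$

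and the vectors

$$\pi^k=\text{the positive entries of }\omega(G_k),\qquad\varepsilon^k=\kappa(\Lambda^kX),\qquad\eta^k=\kappa(Y\Lambda^{\delta-k}).\tag{3.1}$$

The sequence $(\pi^k,\varepsilon^k,\eta^k)_{k=0}^\delta$ is the *profile* of $\mathcal S$.

The transpose $\mathcal S^T$ is again of the form (1.1), and its profile is $(\pi^{\delta-k},\eta^{\delta-k},\varepsilon^{\delta-k})_{k=0}^\delta$.

To connect the profile with the pencils, we give the rows and columns of a polynomial matrix $M$ nonnegative integer weights, listed in vectors $a$ and $b$. The *weighted data* of $M$ are the nonzero entries of $\omega(\mu^{a+1}M\mu^b)$, together with $\kappa(\lambda^bX)$ and $\kappa(Y\lambda^a)$ for kernel bases $X,Y$ of $M$. For a pencil with zero weights these are the degrees of its infinite elementary divisors and its minimal indices.

**Lemma 3.3.** *Let $R_1,R_3$ be polynomial matrices, let $R_2$ be constant, and put*

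$$M=\begin{bmatrix}-I&R_1\\ \lambda I&R_2\\0&R_3\end{bmatrix},\qquad M'=\begin{bmatrix}\lambda R_1+R_2\\R_3\end{bmatrix}.$$

*Give $M$ the row weights $(c,0,a)$ and the column weights $(0,b)$, where all rows of the first block have the same weight $c$. Give $M'$ the row weights $(c+1,a)$ and the column weights $b$. Then $M$ and $M'$ have the same finite elementary divisors and the same weighted data.*

*Proof.* Elimination with the block $-I$ shows that $M$ is unimodularly equivalent to $I\oplus M'$.

The scaled form of $M$ is

$$\begin{bmatrix}-\mu^{c+1}I&\mu^{c+1}R_1\mu^b\\I&\mu R_2\mu^b\\0&\mu^{a+1}R_3\mu^b\end{bmatrix}.$$

Elimination with the block $I$ is a biproper equivalence. It replaces the upper right block by $\mu^{c+2}(\lambda R_1+R_2)\mu^b$, so it leaves the scaled form of $M'$.

The polynomial right null vectors of $M$ are the vectors $(R_1w,w)$ with $w$ polynomial and $M'w=0$. Since $R_1w=-\mu R_2w$, the first component does not affect the weighted degree. The polynomial left null vectors of $M$ are the vectors $(\lambda y,y,z)$ with $(y,z)$ polynomial and $(y,z)M'=0$. The weighted degrees of these two vectors agree as well. ∎

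**Theorem 3.4.** *Let $\mathbb L_\sigma$ have level $k$, and let $\sigma$ have $i_0$ inversions and $c_0$ consecutions at $0,\dots,r-2$. Then $\mathbb L_\sigma$ has the finite elementary divisors of $\mathcal S$, infinite elementary divisors of degrees $\pi^k$, right minimal indices $\varepsilon^k+i_0$ and left minimal indices $\eta^k+c_0$.*

*Proof.* In the product defining $\mathbb L_\sigma$, split each $\mathbb M_i$ with $i\ge1$ as $(M_i\oplus I)(I\oplus N_i)$. Deleting the factors $M_i\oplus I$ with $i>j$ leaves a matrix of the form $I_{(d-1-j)n}\oplus W^{(j)}$. Using the Horner shifts $A^{[j]}=A_j+\lambda A_{j+1}+\dots+\lambda^{d-j}A_d$, put

$$L^{(j)}=\lambda\big(A^{[j+1]}\oplus I_{jn}\oplus D_r\oplus I_{(r-1)m}\big)-W^{(j)},\qquad0\le j\le d-1.$$

We start from $L^{(d-1)}=\mathbb L_\sigma$ with zero weights.

Let $j\geq1$. The factor $M_j\oplus I$ commutes with every remaining factor except the one containing $A_{j-1}$. If $\sigma$ has a consecution at $j-1$, we can therefore move it to the right end. Partition $W^{(j-1)}$ with a leading $n\times n$ block $W_{11}$. Then

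$$L^{(j)}=\begin{bmatrix}A^{[j]}&-I&0\\-W_{11}&\lambda I&-W_{12}\\-W_{21}&0&\lambda E-W_{22}\end{bmatrix},\qquad E=I_{(j-1)n}\oplus D_r\oplus I_{(r-1)m}.$$

After the first two block columns are interchanged, Lemma 3.3 turns this matrix into $L^{(j-1)}$ and raises the weight of the first block row by one. If $\sigma$ has an inversion at $j-1$, we move the factor to the left end. The transposed lemma then gives $L^{(j-1)}$ and raises the weight of the first block column by one.

Having reached $L^{(0)}$, we remove the factors $I\oplus N_j$, $j=r-1,\dots,1$, in the same way. We arrive at $\mathcal S$ with block row weights $(c_0+\delta-k,\,c_0)$ and block column weights $(i_0+k,\,i_0)$. Since $i_0+c_0=r-1$, its scaled form is $G_k$, and its weighted data are as stated. ∎

**Example 3.1.** Let $d=3$, $r=1$ and

$$A(\lambda)=\begin{bmatrix}\lambda&0\\0&\lambda^3\end{bmatrix},\qquad D(\lambda)=\begin{bmatrix}0&1\\-1&\lambda\end{bmatrix},\qquad B=C=\begin{bmatrix}1&0\\0&0\end{bmatrix}.$$

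Elimination with the two entries of $G_k$ that equal $1$ leaves

$$\begin{bmatrix}\mu^2&-\mu^{3-k}\\ \mu^{1+k}&\mu^2\end{bmatrix},$$

whose determinant is $2\mu^4$. Hence $\pi^0=\pi^2=(1,3)$ and $\pi^1=(2,2)$. Both companion forms have index $3$, and $\lambda\mathbb M_3-\mathbb M_0\mathbb M_2\mathbb M_1$ has index $2$.

**Remark 3.5.** If $D_r$ is nonsingular, then $G_k$ is biproperly equivalent to $\mu^d(A+BD^{-1}C)\oplus I$, which does not depend on $k$. Every nonzero right null vector $(x,u)$ has $\deg u<\deg x$, so $\varepsilon^k=\varepsilon^0+k$. If $A_d$ is nonsingular, then $G_k$ is biproperly equivalent to $I\oplus\mu^r(D+CA^{-1}B)$. Now $\deg x\le\deg u-d$, so $\varepsilon^k=\varepsilon^0$. The left indices behave in the same way, by transposition.

By Theorem 3.4, our question is to decide which profiles exist. From now on let $\delta\ge1$.

**Definition 3.6** (Admissible sequence). For $0\le k\le\delta$ let $\pi^k\in\mathbb Z_{>0}^{\ell}$ and $\varepsilon^k,\eta^k\in\mathbb Z^s$ be nondecreasing vectors. For $1\le k\le\delta$ put

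$$\gamma^k=\varepsilon^k-\varepsilon^{k-1},\qquad\theta^k=\eta^{k-1}-\eta^k.$$

The sequence $(\pi^k,\varepsilon^k,\eta^k)_{k=0}^\delta$ is *admissible* if the following conditions hold.

**(A1)** For each $j$, the number $\min\{\pi^k_j,r\}$ does not depend on $k$.

**(A2)** The vectors $\gamma^k,\theta^k$ lie in $\{0,1\}^s$. For $\xi=\varepsilon$ and for $\xi=\eta$,

$$\sum_{j:\ \xi_j^k\le h}\big(\xi_j^{k-1}-2\xi_j^k+\xi_j^{k+1}\big)\ge0\qquad(0<k<\delta,\ h\in\mathbb Z).$$

**(A3)** There are an integer $p$ and vectors $\alpha^k,\beta^k\in\{0,1\}^\ell$ such that

$$\pi^k-\pi^{k-1}=\beta^k-\alpha^k,\qquad|\alpha^k|+|\theta^k|=|\beta^k|+|\gamma^k|=p\qquad(1\le k\le\delta),$$

$$|\alpha^k|_j\le|\alpha^{k+1}|_j,\qquad|\beta^k|_j\ge|\beta^{k+1}|_j\qquad(1\le k<\delta,\ 1\le j\le\ell).$$

Admissibility is unaffected by adding one constant to all $\varepsilon^k$ and another to all $\eta^k$. The vectors $\alpha^k$ and $\beta^k$ will come from the following lemma.

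**Lemma 3.7.** *Let $M$ be a rational matrix of rank $\rho$ whose rows are split into two blocks. Then $\omega(M)-\omega(\Lambda M)\in\{0,1\}^\rho$. For each $j\le\rho$, some choice of $j$ rows and $j$ columns gives an optimal minor of both $M$ and $\Lambda M$.*

*Proof.* Choose an entry of $M$ of largest degree, from the first block row if possible. Since degrees are integers, the entry of $\Lambda M$ in the same position also has largest degree. Elimination with this pivot is therefore a biproper equivalence for both matrices. The two Schur complements have the form $M'$ and $\Lambda M'$, and their degrees do not exceed those of the respective pivots.

Repeating the step gives a common sequence of $\rho$ pivot positions. The orders of the pivots are the entries of $\omega(M)$ and of $\omega(\Lambda M)$. Corresponding pivots differ by a factor $1$ or $\lambda$. The product of the first $j$ pivots is, up to sign, the minor in their rows and columns. ∎

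**Theorem 3.8.** *The profile of every system matrix (1.1) with $d>r\ge1$ is admissible.*

*Proof.* Let $\rho$ be the rank of $\mathcal S$ and let $s=n+m-\rho$.

*(A1).* Let $\mathcal O$ be the ring of proper rational functions. Modulo $\mu^r\mathcal O$, every $G_k$ equals $\mu^dA\oplus\mu^rD$. The cokernel of $G_k$ over $\mathcal O/\mu^r\mathcal O$ is a direct sum of cyclic modules of lengths $\min\{\omega_j(G_k),r\}$ and of $s$ further cyclic modules of length $r$. Hence these minima do not depend on $k$. In particular, the number $z$ of zero entries of $\omega(G_k)$ is constant, and so is the length $\ell=\rho-z$ of $\pi^k$.

*(A2).* For every vector $w$ we have $\deg\Lambda^{k-1}w\le\deg\Lambda^kw\le\deg\Lambda^{k-1}w+1$. The description of $\kappa_j$ after (2.1) gives $\gamma^k\in\{0,1\}^s$.

Let $\mathcal V(k,h)$ be the space of polynomial right null vectors $(x,u)$ with $\deg x\le h-k$ and $\deg u\le h$. Both $\mathcal V(k+1,h)$ and $\mathcal V(k-1,h-1)$ lie in $\mathcal V(k,h)$, and their intersection is $\mathcal V(k,h-1)$. Therefore

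$$\dim\mathcal V(k-1,h-1)-\dim\mathcal V(k,h-1)\le\dim\mathcal V(k,h)-\dim\mathcal V(k+1,h).$$

By (2.1), the left side is $\sum_{j:\,\varepsilon^k_j\le h}\gamma_j^k$ and the right side is $\sum_{j:\,\varepsilon^k_j\le h}\gamma_j^{k+1}$. This proves (A2) for $\varepsilon$. Transposition gives it for $\eta$.

*(A3).* Put $K_k=\Lambda^{-1}G_k=G_{k-1}\Lambda^{-1}$. By Lemma 3.7 and its transpose, the vectors

$$\alpha^k=\omega(K_k)-\omega(G_k),\qquad\beta^k=\omega(K_k)-\omega(G_{k-1})$$

lie in $\{0,1\}^\rho$. They satisfy $\omega(G_k)-\omega(G_{k-1})=\beta^k-\alpha^k$.

Let $1\le k<\delta$. Take a $j\times j$ minor that is optimal for both $K_k$ and $G_k$, and suppose that it uses $q$ columns of the first block. In $G_{k-1}=K_k\Lambda$ it has order $|\omega(K_k)|_j-q$. In $K_{k+1}=G_k\Lambda^{-1}$ it has order $|\omega(G_k)|_j+q$. Hence

$$|\beta^k|_j\ge q\ge|\beta^{k+1}|_j.$$

Next take a minor that is optimal for both $G_k$ and $K_{k+1}$, with $q'$ rows in the first block. Its orders in $K_k=\Lambda^{-1}G_k$ and in $G_{k+1}=\Lambda K_{k+1}$ give

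$$|\alpha^k|_j\le q'\le|\alpha^{k+1}|_j.$$

It remains to compute $|\alpha^k|$ and $|\beta^k|$. The maximal minors of a basis of a subspace are proportional, up to signs, to the complementary minors of a basis of its annihilator. Apply this to the two factors of a rank factorization of $\mathcal S$. We obtain a nonzero $g\in\mathbb C(\lambda)$ such that all $\rho\times\rho$ minors satisfy

$$\mathcal S[I,J]=\pm\,g\,Y[I^c]\,X[J^c].$$

The corresponding minor of $\mu^r\Lambda^{a-\delta}\mathcal S\Lambda^{-b}$ is then

$$\pm\,g\,\mu^{r\rho}\lambda^{(a-b-\delta)n}\,(Y\Lambda^{\delta-a})[I^c]\,(\Lambda^bX)[J^c].$$

By Theorems 2.3 and 2.4, for $0\le a,b\le\delta$,

$$|\omega(\mu^r\Lambda^{a-\delta}\mathcal S\Lambda^{-b})|=\text{const}+(b-a)n-|\eta^a|-|\varepsilon^b|.$$

The matrices $G_k$ and $K_k$ correspond to $(a,b)=(k,k)$ and $(k-1,k)$. Hence $|\alpha^k|=n-|\theta^k|$ and $|\beta^k|=n-|\gamma^k|$.

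Finally, the first $z$ entries of $\alpha^k$ and $\beta^k$ agree. Their sum is both nondecreasing and nonincreasing in $k$, so it is constant. Deleting these entries gives (A3). ∎

## 4. Rosenbrock system matrices with prescribed Kronecker structures

In this section we prove the converse of Theorem 3.8. We first construct a rational matrix with the required data, then turn it into a system matrix, and finally adjust its kernel bases. In Lemmas 4.2–4.4 we fix an admissible sequence, together with $p,\alpha^k,\beta^k$ as in (A3).

**Definition 4.1** (Triples). A *triple* $\mathcal T=(H,X,Y)$ consists of a square rational matrix $H$ and rational matrices $X$ and $Y$ whose columns and rows, respectively, are bases of its right and left null spaces. We identify $(H,X,Y)$ with $(H,XW,W'Y)$ for unimodular $W,W'$. The *type* of $\mathcal T$ is $(\omega(H),\kappa(X),\kappa(Y))$. Pairs of invertible rational matrices act by

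$$(U,V)\mathcal T=(UHV^{-1},\,VX,\,YU^{-1}).$$

If $H$ is partitioned with two square diagonal blocks, we put $\mathcal T_k=(\Lambda^k,\Lambda^k)\mathcal T$ and $H_k=\Lambda^kH\Lambda^{-k}$ for $k\in\mathbb Z$.

Biproper pairs preserve the type. In Lemmas 4.2 and 4.3 the matrix $H$ has size $\ell+s$, with first block of size $p$. For these two lemmas we list the entries of $\varepsilon^k,\eta^k,\gamma^k,\theta^k$ in *reverse* order, so that $\varepsilon^k$ and $\eta^k$ are nonincreasing. Define

$$\mathcal E^k=\left(\mu^{\pi^k}\oplus0_s,\ \begin{bmatrix}0\\ \lambda^{\varepsilon^k}\end{bmatrix},\ \begin{bmatrix}0&\lambda^{\eta^k}\end{bmatrix}\right),\qquad a^k=(\alpha^k,\theta^k),\qquad b^k=(\beta^k,\gamma^k).$$

Then $(\lambda^{a^k},\lambda^{b^k})\mathcal E^{k-1}=\mathcal E^k$. Each of $a^k$ and $b^k$ has exactly $p$ ones. So there are permutation matrices $P_k,Q_k$ with

$$\Lambda P_k=P_k\lambda^{a^k},\qquad\Lambda Q_k=Q_k\lambda^{b^k}.\tag{4.1}$$

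Thus every single step from $k-1$ to $k$ is realized by a permuted diagonal matrix. The next lemma allows us to join consecutive steps.

**Lemma 4.2.** *For $1\le k<\delta$ there are biproper matrices $T',T$ such that $(T',T)\mathcal E^k=\mathcal E^k$ and the $(2,2)$ blocks of $P_kT'P_{k+1}^{-1}$ and $Q_kTQ_{k+1}^{-1}$ are biproper.*

*Proof.* Write $\pi,\varepsilon,\eta$ for $\pi^k,\varepsilon^k,\eta^k$. With diagonal blocks of sizes $\ell$ and $s$, let

$$T=\begin{bmatrix}F&0\\J&E\end{bmatrix},\qquad T'=\begin{bmatrix}F'&J'\\0&E'\end{bmatrix},\qquad F_{ij}=c_{ij}\mu^{(\pi_j-\pi_i)_+},\qquad F'_{ij}=c_{ij}\mu^{(\pi_i-\pi_j)_+}.$$

We require $E_{ij}=0$ when $\varepsilon_i>\varepsilon_j$, and $E'_{ij}=0$ when $\eta_i<\eta_j$. The $c_{ij}$, the entries of $J$ and $J'$, and the other entries of $E$ and $E'$ are independent complex parameters.

The matrices $T,T'$ are proper and $F'\mu^\pi=\mu^\pi F$. The matrices $\lambda^{-\varepsilon}E\lambda^{\varepsilon}$ and $\lambda^{\eta}E'\lambda^{-\eta}$ are polynomial and have constant determinants. Hence $(T',T)$ fixes $\mathcal E^k$ whenever $T(\infty)$ and $T'(\infty)$ are nonsingular.

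We need four matrices to be nonsingular: $T(\infty)$, $T'(\infty)$, and the values at $\infty$ of the two blocks in the statement. It suffices to show that each determinant is a nonzero polynomial in the parameters. The nonzero entries of each of these matrices are distinct parameters, so it is enough to find parameters all along the diagonal. This is clear for $T(\infty)$ and $T'(\infty)$.

Up to permutations, the $(2,2)$ block of $Q_kTQ_{k+1}^{-1}$ is the submatrix of $T$ whose rows are the positions of the zeros of $b^k$ and whose columns are the positions of the zeros of $b^{k+1}$. Divide $1,\dots,\ell+s$ into consecutive groups: first $\ell$ singletons, and then the groups of equal entries of $\varepsilon$. The entry $T(\infty)_{ij}$ is a parameter whenever the group of $j$ is not later than the group of $i$.

At the last position $j$ of each group we have

$$|b^{k+1}|_j\le|b^k|_j.$$

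For $j\le\ell$ this is (A3). For $j>\ell$ it follows from (A2), applied to the positions after $j$, because $|b^k|=|b^{k+1}|$. Hence the $i$-th zero of $b^{k+1}$ is never in a later group than the $i$-th zero of $b^k$. All diagonal entries of the submatrix are therefore parameters at $\infty$.

For $T'$ we form the groups from $\eta$. The entry $T'(\infty)_{ij}$ is a parameter whenever the group of $i$ is not later than the group of $j$. Conditions (A2) and (A3) give $|a^k|_j\le|a^{k+1}|_j$ at the end of each group. So the $i$-th zero of $a^k$ is never in a later group than the $i$-th zero of $a^{k+1}$, and the same conclusion follows. ∎

**Lemma 4.3.** *There is a triple $\mathcal T=(H,X,Y)$ such that $\mathcal T_k$ has the type of $\mathcal E^k$ for $0\le k\le\delta$, and*

$$H=\left[\begin{array}{c|c}Z_{11}&\mu^dZ_{12}\\ \hline\mu^rZ_{21}&Z_{22}\end{array}\right]\quad\text{with all }Z_{ij}\text{ proper.}\tag{4.2}$$

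*Proof.* Condition (4.2) says that $H_{-r}$ and $H_d$ are proper. By induction on $k=1,\dots,\delta$ we construct a triple with the following properties.

(a) $\mathcal T_j$ has the type of $\mathcal E^j$ for $0\le j\le k$, and $H_{-r}$ is proper.

(b) $\mathcal T_k=(UP_k,VQ_k)\mathcal E^k$, where $U$ and $V$ are biproper, block lower triangular, and block diagonal at $\infty$.

For $k=1$ take $\mathcal T=(P_1,Q_1)\mathcal E^0$. By (4.1), (b) holds with $U=V=I$. The nonzero entries of $H_{-r}$ have orders $\pi_j^0-r(\pi_j^1-\pi_j^0)$. These are nonnegative, because $\pi_j^1-\pi_j^0\le1$ and, by (A1), $\pi_j^1\neq\pi_j^0$ implies $\pi_j^0\ge r$.

Suppose that (a) and (b) hold for some $k<\delta$. Take $T',T$ from Lemma 4.2 and put

$$\widetilde U=UP_kT'P_{k+1}^{-1},\qquad\widetilde V=VQ_kTQ_{k+1}^{-1}.$$

Then $\mathcal T_k=(\widetilde UP_{k+1},\widetilde VQ_{k+1})\mathcal E^k$. Since $U(\infty)$ and $V(\infty)$ are block diagonal, the biproper matrices $\widetilde U,\widetilde V$ have biproper $(2,2)$ blocks. Block elimination gives

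$$\widetilde U=U^+U^-,\qquad\widetilde V=V^+V^-,$$

where all factors are biproper, $U^+,V^+$ are block upper triangular, and $U^-,V^-$ are block lower triangular. Define a new triple $\mathcal T'$ by

$$\mathcal T'_k=(U^-P_{k+1},\,V^-Q_{k+1})\,\mathcal E^k.$$

For every integer $j\le k$,

$$\mathcal T_j=(\Lambda^{j-k}U^+\Lambda^{k-j},\ \Lambda^{j-k}V^+\Lambda^{k-j})\,\mathcal T'_j.$$

The conjugation multiplies the $(1,2)$ blocks by $\mu^{k-j}$, so this pair is biproper. Hence $\mathcal T'$ still satisfies (a). By (4.1),

$$\mathcal T'_{k+1}=(\Lambda U^-\Lambda^{-1}P_{k+1},\ \Lambda V^-\Lambda^{-1}Q_{k+1})\,\mathcal E^{k+1}.$$

Here the conjugation multiplies the $(2,1)$ blocks by $\mu$. Thus $\mathcal T'$ satisfies (a) and (b) for $k+1$.

For $k=\delta$, the matrices $\Lambda^rU\Lambda^{-r}$ and $\Lambda^rV\Lambda^{-r}$ are biproper. So (b) and (4.1) show that $H_d=\Lambda^rH_\delta\Lambda^{-r}$ is biproperly equivalent to

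$$\mu^{\pi^\delta+r(\pi^\delta-\pi^{\delta-1})}\oplus0_s.$$

This matrix is proper by (A1), as in the case $k=1$. ∎

**Lemma 4.4.** *There is a system matrix (1.1), with $A$ and $D$ regular of degrees $d$ and $r$, and there are rational bases $X,Y$ of its null spaces, for which the formulas (3.1) give the prescribed sequence.*

*Proof.* We first make the diagonal blocks in (4.2) invertible. Replace $H$ by $I_{s+1}\oplus H\oplus I_{s+1}$, assigning one identity to each block, and extend $X$ and $Y$ by zeros. This only adds zero entries to $\omega(H_k)$. The rank of $H$ is now at least the size of either diagonal block. Hence the determinants of the two diagonal blocks of $UHV$ are nonzero polynomials in the entries of $U$ and $V$. We can therefore make both nonzero with

$$U=I+\mu^{d+1}U_0,\qquad V=I+\mu^{d+1}V_0$$

for suitable constant $U_0,V_0$. The conjugates of $U$ and $V$ by $\Lambda^k$ are biproper for $-r\le k\le d$. So passing to $(U,V^{-1})\mathcal T$ preserves both the types and the form (4.2).

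Every proper matrix $Z$ can be written as $\Gamma(I-\mu F)^{-1}\Psi$ with constant $\Gamma,F,\Psi$, by taking a state-space realization of $\mu Z$ [11]. Write

$$\begin{bmatrix}Z_{1j}\\Z_{2j}\end{bmatrix}=\begin{bmatrix}\Gamma_{1j}\\ \Gamma_{2j}\end{bmatrix}(I-\mu F_j)^{-1}\Psi_j\qquad(j=1,2),$$

and define

$$A=\lambda^d\begin{bmatrix}0&\Gamma_{11}\\-\Psi_1&I-\mu F_1\end{bmatrix},\quad D=\lambda^r\begin{bmatrix}0&\Gamma_{22}\\-\Psi_2&I-\mu F_2\end{bmatrix},\quad B=\begin{bmatrix}0&-\Gamma_{12}\\0&0\end{bmatrix},\quad C=\begin{bmatrix}0&\Gamma_{21}\\0&0\end{bmatrix}.$$

Then $A$ and $D$ are polynomial of degrees $d$ and $r$. They are regular because $Z_{11}$ and $Z_{22}$ are invertible.

Let $\Phi=(I-\mu F_1)\oplus(I-\mu F_2)$ and $\Psi=\Psi_1\oplus\Psi_2$. If the new coordinates are listed last, then

$$G_k=\begin{bmatrix}0&\Gamma^{(k)}\\-\Psi&\Phi\end{bmatrix},\qquad\Gamma^{(k)}=\begin{bmatrix}\Gamma_{11}&\mu^{d-k}\Gamma_{12}\\ \mu^{r+k}\Gamma_{21}&\Gamma_{22}\end{bmatrix},\qquad\Gamma^{(k)}\Phi^{-1}\Psi=H_k.$$

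For $0\le k\le\delta$ all these blocks are proper and $\Phi$ is biproper. So $G_k$ is biproperly equivalent to $H_k\oplus I$, which gives the prescribed $\pi^k$.

The null spaces of $G_0$ have the bases

$$\widetilde X=\begin{bmatrix}I\\ \Phi^{-1}\Psi\end{bmatrix}X,\qquad\widetilde Y=Y\begin{bmatrix}I&-\Gamma^{(0)}\Phi^{-1}\end{bmatrix}.$$

With $\Lambda$ reordered accordingly, they satisfy

$$\Lambda^k\widetilde X=\begin{bmatrix}I\\ \Phi^{-1}\Psi\end{bmatrix}\Lambda^kX,\qquad\widetilde Y\Lambda^{-k}=Y\Lambda^{-k}\begin{bmatrix}I&-\Gamma^{(k)}\Phi^{-1}\end{bmatrix}.$$

The added components do not increase degrees. Hence $\kappa(\Lambda^k\widetilde X)=\varepsilon^k$ and $\kappa(\widetilde Y\Lambda^{-k})=\eta^k$. Since $G_0=\mu^r\Lambda^{-\delta}\mathcal S$, the required bases for $\mathcal S$ are $\widetilde X$ and $\widetilde Y\Lambda^{-\delta}$. ∎

These bases need not be kernel bases in the sense of Definition 2.5. The next lemma repairs this once denominators have been cleared.

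**Lemma 4.5.** *Let $\mathcal S$ have regular diagonal blocks, and let $X$ be a polynomial matrix whose columns are a basis of its right null space over $\mathbb C(\lambda)$. There is a system matrix $\mathcal S'$, with regular diagonal blocks of the same degrees, such that:*

(a) *its vectors $\pi^k$ are those of $\mathcal S$;*

(b) *its left null vectors are those of $\mathcal S$, extended by zeros;*

(c) *its vectors $\varepsilon^k$ are $\kappa(\Lambda^kX)$.*

*Proof.* Let $X_1,X_2$ be the two block rows of $X$. Since $X_1=A^{-1}BX_2$, the matrix $X_2$ has full column rank. Complete it to a square polynomial matrix $[X_2\ X_3]$ with nonzero determinant, and let $\mathcal M\subset\mathbb C[\lambda]^m$ be the module generated by the columns.

The quotient $\mathbb C[\lambda]^m/\mathcal M$ has finite dimension over $\mathbb C$. Let $F$ represent multiplication by $\lambda$ on it, and let $\Psi$ represent the quotient map on $\mathbb C^m$. The class of $u=\sum\lambda^iu_i$ is $\sum F^i\Psi u_i$. This is also the remainder of $\Psi u$ on left division by $\lambda I-F$. Thus, for polynomial $u$,

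$$(\lambda I-F)^{-1}\Psi u\text{ is polynomial}\iff u\in\mathcal M.\tag{4.3}$$

Put

$$\mathcal S'=\left[\begin{array}{c|cc}A&-B&0\\ \hline C&D&0\\0&-\lambda^{r-1}\Psi&\lambda^{r-1}(\lambda I-F)\end{array}\right].$$

Its diagonal blocks are regular of degrees $d$ and $r$. Its matrices $G_k$ are proper and block lower triangular, with the old $G_k$ and the biproper matrix $I-\mu F$ on the diagonal. This gives (a), and the last block column gives (b).

The right null vectors of $\mathcal S'$ are $X'v$ with $v$ rational, where

$$X'=\begin{bmatrix}X_1\\X_2\\(\lambda I-F)^{-1}\Psi X_2\end{bmatrix}.$$

By (4.3), $X'$ is polynomial. If $X'v$ is polynomial, then (4.3) gives $X_2v\in\mathcal M$. This forces $v$ to be polynomial, because $[X_2\ X_3]$ is invertible over $\mathbb C(\lambda)$. Hence $X'$ is a right kernel basis. The last component of $X'v$ has degree at most $\deg X_2v$, so $\deg\Lambda^kX'v=\deg\Lambda^kXv$. This proves (c). ∎

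We can now state the main result.

**Theorem 4.6** (Profiles of system matrices). *Let $d>r\ge1$, and let $(\pi^k,\varepsilon^k,\eta^k)_{k=0}^\delta$ be a sequence of nondecreasing vectors with $\pi^k\in\mathbb Z_{>0}^\ell$ and $\varepsilon^k,\eta^k\in\mathbb Z^s$. The following are equivalent.*

(a) *The sequence is admissible.*

(b) *For some integers $t,t'$, the sequence $(\pi^k,\varepsilon^k+t,\eta^k+t')_{k=0}^\delta$ is the profile of a system matrix (1.1), of some size, with degrees $d$ and $r$.*

(c) *This holds for all sufficiently large $t$ and $t'$, with both $A(\lambda)$ and $D(\lambda)$ regular.*

*Proof.* Clearly (c) implies (b), and (b) implies (a) by Theorem 3.8.

Assume (a), and take $\mathcal S,X,Y$ from Lemma 4.4. For all large $t,t'$ there are scalar polynomials $q,q'$ of degrees $t,t'$ such that $qX$ and $q'Y$ are polynomial. Applying Lemma 4.5 to $qX$ gives a system matrix $\mathcal S'$ whose profile contains $\pi^k$ and $\varepsilon^k+t$. The rows of $[\,q'Y\ \ 0\,]$ are a basis of its left null space. Now apply the lemma to the transposes of $\mathcal S'$ and of this basis, and transpose back. This produces $\eta^k+t'$. By parts (a) and (b) of the lemma, it leaves $\pi^k$ and $\varepsilon^k+t$ unchanged. ∎

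For regular system matrices there is no shift, and the auxiliary vectors can be eliminated.

**Theorem 4.7** (Regular system matrices). *Let $d>r\ge1$, and let $\pi^0,\dots,\pi^\delta$ be nondecreasing vectors of positive integers. There is a regular system matrix (1.1), of some size and with degrees $d$ and $r$, whose Fiedler pencils of level $k$ have infinite elementary divisors of degrees $\pi^k$ for every $k$, if and only if the following conditions hold.*

**(R1)** *The length $\ell$ of $\pi^k$, the sum $|\pi^k|$ and the numbers $\min\{\pi_j^k,r\}$ do not depend on $k$.*

**(R2)** *$\pi_j^k-\pi_j^{k-1}\in\{-1,0,1\}$ for $1\le j\le\ell$ and $1\le k\le\delta$.*

**(R3)** *$|\pi^{k-1}|_j+|\pi^{k+1}|_j\le2|\pi^k|_j$ for $1\le j\le\ell$ and $0<k<\delta$.*

*Both $A(\lambda)$ and $D(\lambda)$ can then be chosen regular.*

*Proof.* By Theorems 3.4, 3.8 and 4.6, it suffices to show that (R1)–(R3) are equivalent to admissibility with $s=0$. They follow at once from (A1) and (A3).

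Conversely, put $c_j^k=|\pi^k|_j-|\pi^{k-1}|_j$, and define $\alpha^k,\beta^k$ through their partial sums:

$$|\alpha^k|_j=\Big\lfloor\frac{j-c_j^k}2\Big\rfloor,\qquad|\beta^k|_j=\Big\lfloor\frac{j+c_j^k}2\Big\rfloor\qquad(0\le j\le\ell).$$

By (R2), each numerator grows by $0$, $1$ or $2$ when $j$ grows by one. Hence $\alpha^k,\beta^k\in\{0,1\}^\ell$. Also $|\beta^k|_j-|\alpha^k|_j=c_j^k$, so $\beta^k-\alpha^k=\pi^k-\pi^{k-1}$. By (R3), $c_j^k$ is nonincreasing in $k$, which gives the inequalities in (A3). By (R1), $c_\ell^k=0$, so (A3) holds with $p=\lfloor\ell/2\rfloor$. Condition (A1) is part of (R1), and (A2) is empty. ∎

For regular $\mathcal S$, let $\nu(k)$ be the index of its Fiedler pencils of level $k$.

**Corollary 4.8** (Index). *Let $d>r\ge1$. The functions $\nu$ that arise from regular system matrices of degrees $d$ and $r$ and arbitrary size are exactly*

$$\nu(k)=\nu_*+(a-k)_++(k-\delta+b)_+\qquad(0\le k\le\delta),\tag{4.4}$$

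*where $\nu_*,a,b$ are nonnegative integers with $a+b\le\delta$ and $\max\{a,b\}\le(\nu_*-r)_+$. In particular, the largest index is attained by a companion form, and it exceeds the least index $\nu_*$ by at most*

$$\min\{\,d-r,\ (\nu_*-r)_+\}.$$

*This bound is attained for all $d$, $r$ and $\nu_*$.*

*Proof.* If $\ell=0$, then $\nu=0$. Otherwise $\nu(k)=|\pi^k|-|\pi^k|_{\ell-1}$. By Theorem 4.7 this function is convex, with increments in $\{-1,0,1\}$. So it has the form (4.4) with $a+b\le\delta$.

Suppose that $b>0$, and let $c_j^k$ be as in the preceding proof. For $\delta-b<k\le\delta$ we have $c_{\ell-1}^k=-1$. Let $j_k$ be the least $j$ with $c_j^k<0$. Then $\pi_{j_k}^k=\pi_{j_k}^{k-1}-1$. For $k<\delta$, condition (R3) gives $j_{k+1}\le j_k$, and hence

$$\pi_{j_{k+1}}^{k+1}=\pi_{j_{k+1}}^k-1\le\pi_{j_k}^k-1.$$

For $k=\delta-b+1$ we have $\pi_{j_k}^k\le\nu(\delta-b)-1=\nu_*-1$. Therefore $\pi_{j_\delta}^\delta\le\nu_*-b$. This entry differs from $\pi_{j_\delta}^{\delta-1}$, so it is at least $r$ by (R1). Thus $b\le\nu_*-r$. The bound on $a$ follows on replacing $k$ by $\delta-k$.

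Conversely, let $\nu$ be as in the statement. If $\nu_*>0$, the vectors $\pi^k=(2\nu_*-\nu(k),\,\nu(k))$ satisfy (R1)–(R3). If $\nu_*=0$, take monic $A$ and $D$. The bound is attained with $a=0$ and $b=\min\{\delta,(\nu_*-r)_+\}$. ∎

So a change of Fiedler pencil can come close to halving a positive index, but can never halve it. Taking $a=b=\lfloor\delta/2\rfloor$ shows that both companion forms can exceed the least index by $\lfloor\delta/2\rfloor$.

**Remark 4.9.** Let $\mathcal S$ be regular. If the two companion forms and one Fiedler pencil of level $0<k<\delta$ are strictly equivalent, then all Fiedler pencils of $\mathcal S$ are. Indeed, a concave function that takes the same value at both ends and at an interior point is constant. Example 3.1 shows that comparing only the two companion forms is not enough.

**Remark 4.10.** In the singular case, (A3) says more than that $|\pi^k|+|\varepsilon^k|+|\eta^k|$ is constant, which already follows from the size and rank of the pencils. Let $\delta=2$, $\ell=1$ and $(\pi^0,\pi^1,\pi^2)=(r,r+1,r)$. Constancy of the sum requires only that the second differences of $|\varepsilon^k|$ and $|\eta^k|$ add up to $2$. Condition (A3) forces $(\alpha^1,\alpha^2)=(0,1)$ and $(\beta^1,\beta^2)=(1,0)$, so each second difference equals $1$.

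**Remark 4.11.** The shifts in Theorem 4.6 cannot simply be omitted. Let $\delta=2$ and $\ell=s=1$. The sequence with $(\pi^0,\pi^1,\pi^2)=(r+1,r+1,r)$, $(\varepsilon^0,\varepsilon^1,\varepsilon^2)=(0,0,1)$ and constant $\eta^k$ is admissible, with $p=1$, $(\alpha^1,\alpha^2)=(1,1)$ and $(\beta^1,\beta^2)=(1,0)$. It is not a profile: $\varepsilon^1=0$ forces $x=0$ in the null vector $(x,u)$, and then $\varepsilon^2=0$.

## 5. Conclusions

We have shown that the Kronecker structure of a Fiedler pencil of (1.1) is determined by $\mathcal S(\lambda)$ and the level of the pencil, apart from explicit uniform shifts of the minimal indices. For unequal degrees and unrestricted block sizes we have described how it can vary with the level. The description is exact for regular system matrices and yields all their index functions. For singular system matrices it is exact up to uniform shifts of the right and left minimal indices. The least such shifts, and the problem with prescribed $n$ and $m$, are not settled here.

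## References

[1] R. Alam and N. Behera, *Linearizations for rational matrix functions and Rosenbrock system polynomials*, SIAM J. Matrix Anal. Appl., 37 (2016), pp. 354–380.

[2] A. Amparan, F. M. Dopico, S. Marcaida and I. Zaballa, *On minimal bases and indices of rational matrices and their linearizations*, arXiv:1912.12293.

[3] E. N. Antoniou and S. Vologiannidis, *A new family of companion forms of polynomial matrices*, Electron. J. Linear Algebra, 11 (2004), pp. 78–87.

[4] N. Behera and A. Bist, *Fiedler linearizations of multivariable state-space system and its associated system matrix*, arXiv:2207.01324.

[5] N. Behera, A. Bist and V. Mehrmann, *Fiedler linearizations of rectangular rational matrix functions*, arXiv:2212.03487.

[6] B. Beckermann, G. Labahn and G. Villard, *Normal forms for general polynomial matrices*, J. Symbolic Comput., 41 (2006), pp. 708–737.

[7] R. K. Das and R. Alam, *Recovery of minimal bases and minimal indices of rational matrices from Fiedler-like pencils*, Linear Algebra Appl., 566 (2019), pp. 34–60.

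[8] F. De Terán, F. M. Dopico and D. S. Mackey, *Fiedler companion linearizations and the recovery of minimal indices*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2181–2204.

[9] F. De Terán, F. M. Dopico and P. Van Dooren, *Matrix polynomials with completely prescribed eigenstructure*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 302–328.

[10] G. D. Forney, Jr., *Minimal bases of rational vector spaces, with applications to multivariable linear systems*, SIAM J. Control, 13 (1975), pp. 493–520.

[11] T. Kailath, *Linear Systems*, Prentice-Hall, 1980.

[12] M. Kapovich and J. J. Millson, *A path model for geodesics in Euclidean buildings and its applications to representation theory*, Groups Geom. Dyn., 2 (2008), pp. 405–480.

[13] V. Mehrmann and C. Shi, *Transformation of high order linear differential-algebraic systems to first order*, Numer. Algorithms, 42 (2006), pp. 281–307.

[14] K. Murota, *Matrices and Matroids for Systems Analysis*, Springer, 2000.

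[15] A. Parreau, *La distance vectorielle dans les immeubles affines et les espaces symétriques*, preprint.

[16] J. Pérez and M. C. Quintana, *Linearizations of rational matrices from general representations*, arXiv:2003.02934.

[17] A. I. G. Vardulakis, *Linear Multivariable Control*, Wiley, 1991.
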